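\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{Existence of Cournot-Nash equilibria with non-monotone and non-separable congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the existence of Cournot-Nash equilibria in games with a continuum of players whose costs depend pointwise on the density of actions. In contrast with the existence theorem of Blanchet and Carlier~\cite{BC14}, the cost need be neither separable nor monotone in the density, and types and actions range over arbitrary compact metric spaces. Our structural assumption holds for a generic continuous cost. For non-decreasing, type-dependent congestion it is also necessary: equilibria exist for all choices of the other data if and only if the congestion costs of all types have the same intervals of constancy.
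\end{abstract}

\section{Introduction}

The study of games in which no single player matters goes back to Aumann~\cite{Aumann} and Schmeidler~\cite{Schmeidler}. We use the distributional formulation of Mas-Colell~\cite{MasColell}. Types $x\in X$ are distributed according to a given probability $\mu$, and every agent selects an action $y\in Y$. An equilibrium is a joint law of types and actions under which almost everybody plays a best reply to the action marginal $\nu$. Mas-Colell's theorem yields an equilibrium when the cost is continuous for the weak-$*$ topology on $\nu$. On a continuum of actions this leaves out congestion, since the density $\nu(y)$ is not a weakly continuous quantity.
\smallskip

Moreover, the effect of density is seldom monotone, and seldom the same for everybody. A household choosing where to live may avoid a deserted street as much as a packed one, and students and pensioners do not agree on when a street becomes too busy. The first feature destroys the convexity of the problem. The second destroys the additive structure which ties it to optimal transport.
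\smallskip

Blanchet and Carlier treated local congestion for separable costs
\begin{equation}\label{sep}
c(x,y)+f(y,\nu(y))+\I[\nu](y),
\end{equation}
first for potential games~\cite{BC16}, then for a general regular interaction $\I$ in \cite[Theorem~6.2]{BC14}. The latter theorem is the one we improve. It requires $f(y,\cdot)$ to be increasing with power growth, $X$ to be a connected Euclidean domain, $\mu$ to be equivalent to the Lebesgue measure and $c$ to be differentiable in $x$. Later work covers dynamic versions of the game~\cite{ABJ,BZ} and potential games with lower semi-continuous data~\cite{MMP}. With finitely many actions, type-dependent congestion is classical, see Milchtaich~\cite{Milchtaich}, and Dupont, Petit and S\'eguret~\cite{DPS} recently treated type-dependent contributions to congestion. Decreasing local couplings have been studied in stationary mean-field games with diffusion~\cite{Cirant} or in dimension one~\cite{GNP}. For a continuum of actions, we know of no general existence theorem for Cournot-Nash equilibria in which the local term is non-monotone or non-separable.
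\smallskip

We remove both restrictions at once, together with the power growth and the assumptions on $X$, $\mu$ and $\nabla_x c$ (Theorem~\ref{main}). In particular, equilibria exist for~\eqref{sep} with \emph{any} continuous coercive $f$, for any continuous coercive cost which is strictly increasing in the density, and for a generic continuous cost under which overcrowding is prohibitive. Some structural assumption has to remain: we exhibit a game with two types, non-decreasing congestion and an analytic symmetric interaction which has no equilibrium. More precisely, for non-decreasing congestion our assumption is necessary and sufficient (Theorem~\ref{sharp}). Uniqueness and computation, the other topics of~\cite{BC14}, are not discussed here.
\smallskip

Section~\ref{setting} defines equilibria and describes the obstacle to a variational proof. In Section~\ref{selection}, we select solutions of the equilibrium condition at each action, in a way which is stable with respect to parameters. In Section~\ref{existence}, we combine this selection with Kantorovich duality and a fixed-point argument to prove existence, and we give classes of examples. Section~\ref{monotone} contains the characterisation in the monotone case.
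\smallskip

\textbf{Notations:} $X$ and $Y$ are compact metric spaces, $\PP(Y)$ is the set of Borel probabilities on $Y$ with the weak-$*$ topology, $\mu\in\PP(X)$, and $\Pi(\mu,\nu)$ is the set of probabilities with marginals $\mu$ and $\nu$. We fix a finite non-zero Borel measure $m_0$ on $Y$ and identify absolutely continuous measures with their densities. We write $\bar t:=1/m_0(Y)$ for the mean density, so that $m_0(\{\nu\le\bar t\})>0$ for every probability density $\nu$. For $T>\bar t$, $\D_T$ is the set of probability densities bounded by $T$. It is compact, and its topology coincides with the weak topology of $L^2(m_0)$. A \emph{plateau} of a function of one variable is an interval of positive length on which it is constant.

\section{Local dependence: the equilibrium condition}\label{setting}

An agent of type $x$ pays $C(x,y,t,[\nu])\in\R$ for the action $y$ when the density at $y$ is $t\ge0$ and the distribution of actions is $\nu$.

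\begin{defi}[Cournot-Nash equilibrium]\label{defeq}
Let $\nu\in\PP(Y)$ be absolutely continuous with respect to $m_0$. A plan $\gamma\in\Pi(\mu,\nu)$ is a \emph{Cournot-Nash equilibrium} if, for some $\varphi\in\CC(X)$,
\begin{equation}\label{equi}
\begin{cases}
C(x,y,\nu(y),[\nu])\ge\varphi(x)&\text{for $m_0$-a.e. $y$ and all $x$,}\\
C(x,y,\nu(y),[\nu])=\varphi(x)&\text{for $\gamma$-a.e. $(x,y)$.}
\end{cases}
\end{equation}
\end{defi}

For the cost~\eqref{sep}, this is \cite[Definition~3.1]{BC14} without the requirement that $f(\cdot,\nu)$ be integrable. The equilibria we construct have bounded densities and costs, so they meet that requirement too.

The proof in~\cite{BC14} freezes $\I[\nu]$ and minimises a strictly convex functional. When $f$ is not monotone, this functional may have no minimiser. Take $X=Y=[0,1]$, $\mu=m_0$ the Lebesgue measure, $c(x,y)=|x-y|^2$, $\I=0$ and $f=F'$ with $F(t)=(t-\frac12)^2(t-\frac32)^2$. The functional is then
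\begin{equation}\label{nomin}
\nu\mapsto\min_{\gamma\in\Pi(\mu,\nu)}\int c\dd\gamma+\int_0^1F(\nu(y))\dd y.
\end{equation}
Densities oscillating between $\frac12$ and $\frac32$ show that its infimum is $0$, yet the two terms cannot vanish together.

We therefore take $\varphi$ as an unknown, in the spirit of the bid-rent approach to urban equilibria~\cite{Fujita}. By~\eqref{equi}, the function
\[
t\mapsto\min_{x\in X}\{C(x,y,t,[\nu])-\varphi(x)\}
\]
must be non-negative at $t=\nu(y)$, and must vanish there if $\nu(y)>0$. This is a scalar problem for each $y$. Its solution set is not convex, and in general no solution depends continuously on $(\varphi,\nu)$.

\section{The scalar problem: a selection principle}\label{selection}

Let $\pr$ be the projection of $\R$ onto $[0,T]$. We say that $t\in[0,T]$ is \emph{balanced} for $h\in\CC([0,T])$ if $t=\pr(t-h(t))$, that is
\[
h(t)\le0\ \text{ if } t>0\qquad\text{and}\qquad h(t)\ge0\ \text{ if } t<T.
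\]
A set $S\subset L^1(m)$ is \emph{decomposable} if $\mathbf 1_Es+\mathbf 1_{Y\setminus E}s'\in S$ for all $s,s'\in S$ and all Borel sets $E$. We shall use the following theorem of Fryszkowski~\cite{Fryszkowski}, see also Bressan and Colombo~\cite{BressanColombo}.

\begin{thm}[Continuous selection: decomposable values]\label{frysz}
Let $m$ be a finite non-atomic Borel measure on $Y$ and $P$ a compact metric space. For $p\in P$, let $S(p)\subset L^1(m)$ be non-empty, closed and decomposable. Assume that $S$ is lower semi-continuous, {\it i.e.} $\dist(s,S(p_n))\to0$ whenever $p_n\to p$ and $s\in S(p)$. Then there is a continuous map $p\mapsto s_p\in L^1(m)$ with $s_p\in S(p)$ for all $p$.
\end{thm}

The idea of applying such a theorem to a lower semi-continuous part of a zero set comes from the theory of implicit differential equations, see Ricceri~\cite{Ricceri} and, for instance, \cite{MarinoParatore}. There one usually excludes intervals of zeros. We need to allow them, and we do so through a change of variable which collapses each of them to a point.

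Fix a compact interval $I=[\tau_-,\tau_+]$ and let
\[
\mathcal G:=\{g\in\CC(I)\,:\,g(\tau_-)<0<g(\tau_+)\},\qquad
\ell_g(\tau):=\int_{\tau_-}^{\tau}|g(r)|\dd r.
\]
We call $(\alpha,\beta)\in I^2$ a \emph{crossing} of $g$ if $\alpha<\beta$ and $g(\alpha)<0<g(\beta)$. Let $G(g)$ be the set of $s\in\R$ such that, for every $\eps>0$, some crossing satisfies $|\ell_g(\alpha)-s|<\eps$ and $|\ell_g(\beta)-s|<\eps$.

\begin{lem}[Stability of crossings]\label{crossing}
Let $g\in\mathcal G$. The set $G(g)$ is a non-empty closed subset of $\ell_g(I)$. For $s\in G(g)$, the set $\ell_g^{-1}(s)$ is a compact interval, possibly a point, on which $g$ vanishes. Moreover $\dist(s,G(g_n))\to0$ whenever $g_n\to g$ uniformly.
\end{lem}

\begin{proof}
By definition $G(g)$ is closed and contained in $\ell_g(I)$. We claim that
\begin{equation}\label{meets}
G(g)\cap[\ell_g(\alpha),\ell_g(\beta)]\neq\emptyset\quad\text{for every crossing $(\alpha,\beta)$ of $g$.}
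\end{equation}
Set
\[
\beta_*:=\inf\{\tau\in[\alpha,\beta]:g(\tau)>0\},\qquad
\alpha_*:=\sup\{\tau\in[\alpha,\beta_*]:g(\tau)<0\}.
\]
Then $g=0$ on $[\alpha_*,\beta_*]$, and $(\alpha_*,\beta_*)$ is a limit of crossings. Hence $\ell_g(\alpha_*)=\ell_g(\beta_*)\in G(g)$, which proves~\eqref{meets}. Since $(\tau_-,\tau_+)$ is a crossing, $G(g)\ne\emptyset$.

Let $s\in G(g)$, and let $(\alpha_j,\beta_j)$ be crossings with $\ell_g(\alpha_j)\to s$ and $\ell_g(\beta_j)\to s$. As $\ell_g$ is continuous and non-decreasing, $\ell_g^{-1}(s)$ is a compact interval. If it has positive length, then $|g|=\ell_g'=0$ on it. If it is a point $\tau$, then $\alpha_j\to\tau$ and $\beta_j\to\tau$, so $g(\tau)=0$.

Finally, given $\eps>0$, choose a crossing of $g$ with $\ell_g(\alpha)$ and $\ell_g(\beta)$ in $(s-\eps,s+\eps)$. For large $n$, it is a crossing of $g_n$, and $\ell_{g_n}(\alpha)$ and $\ell_{g_n}(\beta)$ lie in the same interval. By~\eqref{meets}, $\dist(s,G(g_n))<\eps$.
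\end{proof}

\begin{prop}[Selection of balanced intervals]\label{select}
Let $m$ and $P$ be as in Theorem~\ref{frysz}. Let $h_p(y,t)$ be a bounded function of $(p,y,t)\in P\times Y\times[0,T]$, Borel in $y$ and continuous in $(p,t)$. Then there are Borel functions $0\le a_p\le b_p\le T$ on $Y$, indexed by $p\in P$, such that:
\begin{itemize}
\item[(i)] every $t\in[a_p(y),b_p(y)]$ is balanced for $h_p(y,\cdot)$;
\item[(ii)] if $p_n\to p$ then, along a subsequence,
\[
a_p\le\liminf_n a_{p_n}\le\limsup_n b_{p_n}\le b_p\qquad\text{$m$-a.e.;}
\]
\item[(iii)] $[a_p(y),b_p(y)]$ meets no open subinterval of $(0,T)$ on which $h_p(y,\cdot)$ is strictly decreasing.
\end{itemize}
\end{prop}

\begin{proof}
Take $M>\sup|h|$, $I=[-M,T+M]$ and
\[
g_{y,p}(\tau):=h_p(y,\pr\tau)+\tau-\pr\tau.
\]
These functions belong to $\mathcal G$ and are uniformly bounded, so the sets $G(g_{y,p})$ are uniformly bounded too. As an element of $\CC(I)$, $g_{y,p}$ is Borel in $y$ and continuous in $p$. Define
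\[
S(p):=\{s\in L^1(m)\,:\,s(y)\in G(g_{y,p})\text{ for $m$-a.e. }y\},
\]
which is closed and decomposable.

By Lemma~\ref{crossing}, $d(s,g):=\dist(s,G(g))$ is upper semi-continuous on $\R\times\mathcal G$, hence Borel. Put $q(s,g):=s+d(s,g)$ if $d(s+d(s,g),g)=0$, and $q(s,g):=s-d(s,g)$ otherwise. Then $q$ is Borel and $q(s,g)$ is a point of $G(g)$ nearest to $s$. The function $y\mapsto q(0,g_{y,p})$ shows that $S(p)\neq\emptyset$. If $s\in S(p)$ and $p_n\to p$, the functions $y\mapsto q(s(y),g_{y,p_n})$ belong to $S(p_n)$. They converge to $s$ in $L^1(m)$, by Lemma~\ref{crossing} and dominated convergence.

Theorem~\ref{frysz} thus gives a continuous selection $s_p$. Using $q$, we choose Borel representatives with $s_p(y)\in G(g_{y,p})$ for every $y$. Set
\[
Z_p(y):=\ell_{g_{y,p}}^{-1}(s_p(y)),\qquad[a_p(y),b_p(y)]:=\pr(Z_p(y)).
\]
The function $a_p$ is Borel, because $\min Z_p(y)\le\tau$ if and only if $\ell_{g_{y,p}}(\tau)\ge s_p(y)$. A symmetric argument applies to $b_p$.

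If $\tau\in Z_p(y)$ and $t=\pr\tau$, then $g_{y,p}(\tau)=0$ reads $\tau=t-h_p(y,t)$. This gives (i).

For (ii), extract a subsequence along which $s_{p_n}\to s_p$ a.e., and let $y$ be a point of convergence. Since $\ell_{g_{y,p_n}}\to\ell_{g_{y,p}}$ uniformly, every cluster point of a sequence $\tau_n\in Z_{p_n}(y)$ lies in $Z_p(y)$. This gives (ii).

If (iii) failed at some $t$, then $t\in Z_p(y)$ and $g_{y,p}$ would be strictly decreasing near $t$, so that $Z_p(y)=\{t\}$. As in the proof of Lemma~\ref{crossing}, there would be crossings converging to $(t,t)$, which is impossible for a decreasing function.
\end{proof}

\section{The general case: existence by duality and fixed-point}\label{existence}

\subsection{The existence theorem}

Given $(y,\nu)$, we say that a compact interval $J$ of positive length is \emph{covered} if every $t\in J$ minimises $C(x,y,\cdot,[\nu])$ over $J$ for at least one type $x\in X$. Our assumptions are the following, for some $T>\bar t$.
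\begin{itemize}
\item[\textbf{(A1)}] On $X\times Y\times[0,T]\times\D_T$, the cost $C$ is bounded, Borel in $y$ and continuous in $(t,\nu)$. It is continuous in $x$, uniformly with respect to $(y,t,\nu)$.
\item[\textbf{(A2)}] $C(x,y,T,[\nu])>C(x,z,t,[\nu])$ for all $x\in X$, $y,z\in Y$, $t\in[0,\bar t]$ and $\nu\in\D_T$.
\item[\textbf{(A3)}] For all $(y,\nu)\in Y\times\D_T$, every covered interval $J\subset[0,T]$ is a plateau of $C(x,y,\cdot,[\nu])$ for every $x\in X$.
\end{itemize}
Assumption (A1) holds for every continuous cost. Assumption (A2) says that overcrowding is prohibitive; for a continuous cost, it holds for large $T$ as soon as $C\to+\infty$ uniformly as $t\to+\infty$. Assumption (A3) replaces both monotonicity and separability. It is examined in the next two subsections.

\begin{thm}[Existence of equilibria: non-monotone, non-separable case]\label{main}
Under {\rm(A1)--(A3)}, for every $\mu\in\PP(X)$ there exists a Cournot-Nash equilibrium whose second marginal satisfies $\nu<T$ $m_0$-a.e.

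It can be chosen so that, for $m_0$-a.e. $y$ which is not an atom of $m_0$, the value $\nu(y)$ lies in no open subinterval of $(0,T)$ on which all the functions $C(x,y,\cdot,[\nu])$, $x\in X$, are strictly decreasing.
\end{thm}

\begin{proof}
\emph{Step 1: the unknowns.} With suprema over the set in (A1), let
\[
B:=\sup|C|,\qquad\omega(x,x'):=\sup_{y,t,\nu}|C(x,y,t,[\nu])-C(x',y,t,[\nu])|.
\]
By (A1) and Ascoli's theorem, the convex set
\[
\K:=\{v\in\CC(X)\,:\,\|v\|_\infty\le B,\ |v(x)-v(x')|\le\omega(x,x')\text{ for all }x,x'\}
\]
is compact. The convex set $\mathcal R:=\{\rho\in L^2(m_0):0\le\rho\le T\}$ is compact and metrisable for the weak topology. Put
\[
\Lambda:=2B+1,\qquad P:=\K\times[-\Lambda,\Lambda]\times\mathcal R.
\]
For $p=(u,\lambda,\rho)\in P$, write $r:=\int_Y\rho\dd m_0$ and define
\[
\nu_p:=\frac{\rho}{r}\quad\text{if }r\ge1,\qquad
\nu_p:=\rho+\frac{1-r}{T\,m_0(Y)-r}\,(T-\rho)\quad\text{if }r\le1.
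\]
Since $T\,m_0(Y)>1$, the map $p\mapsto\nu_p$ is continuous from $P$ to $\D_T$. Moreover $\nu_p=\rho$ when $r=1$. Let
\[
h_p(y,t):=\min_{x\in X}\{C(x,y,t,[\nu_p])-u(x)\}-\lambda.
\]
By (A1), for each $y$ the map $(t,\nu)\mapsto C(\cdot,y,t,[\nu])$ is continuous with values in $\K$. Hence $h$ is bounded and continuous in $(p,t)$. It is Borel in $y$ because $X$ is separable.

Let $Y_a$ be the countable set of atoms of $m_0$. On $Y\setminus Y_a$, define $a_p$ and $b_p$ by Proposition~\ref{select}, applied to the non-atomic part of $m_0$. For $y\in Y_a$, set
\[
a_p(y)=b_p(y):=\pr\big(\rho(y)-h_p(y,\rho(y))\big).
\]
Evaluation at an atom is weakly continuous, so property (ii) of Proposition~\ref{select} holds $m_0$-a.e. on the whole of $Y$.
\smallskip

\emph{Step 2: an effective transport cost.} Define
\[
c_p(x,y):=C(x,y,a_p(y),[\nu_p]).
\]
We claim that
\begin{equation}\label{flat}
C(x,y,t,[\nu_p])=c_p(x,y)\quad\text{for all $x\in X$ and $t\in J:=[a_p(y),b_p(y)]$.}
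\end{equation}
We may assume that $J$ has positive length, so $y\notin Y_a$. The interior points of $J$ are balanced, hence $h_p(y,\cdot)=0$ on $J$. Given $t\in J$, let $x$ achieve the minimum defining $h_p(y,t)$. Then
\[
C(x,y,t,[\nu_p])=u(x)+\lambda\le C(x,y,t',[\nu_p])\quad\text{for all }t'\in J.
\]
Thus $J$ is covered, and (A3) gives~\eqref{flat}.

For $v\in\K$, consider the Kantorovich functional
\[
D(p,v):=\int_Xv\dd\mu+\int_Yv^{c_p}\dd\nu_p,\qquad
v^{c_p}(y):=\min_{x\in X}\{c_p(x,y)-v(x)\}.
\]
It is concave in $v$. To see that it is continuous on $P\times\K$, let $(p_n,v_n)\to(p,v)$ and pass to a subsequence as in (ii). For a.e. $y$, all cluster points of $a_{p_n}(y)$ lie in $[a_p(y),b_p(y)]$. By~\eqref{flat}, $c_{p_n}(\cdot,y)\to c_p(\cdot,y)$ uniformly on $X$ for such $y$. By dominated convergence, $v_n^{c_{p_n}}\to v^{c_p}$ strongly in $L^2(m_0)$. Since $\nu_{p_n}\to\nu_p$ weakly, $D(p_n,v_n)\to D(p,v)$. The argument applies to any subsequence of the original sequence, so $D$ is continuous.
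\smallskip

\emph{Step 3: the fixed point.} For $p=(u,\lambda,\rho)$, let $\mathcal F(p)\subset P$ be the product of the three non-empty convex sets
\[
\argmax_{v\in\K}D(p,v),\qquad
\argmax_{|l|\le\Lambda}\ l\Big(1-\int_Y\rho\dd m_0\Big),\qquad
\{\sigma\in\mathcal R:a_p\le\sigma\le b_p\}.
\]
The first two factors have a closed graph, by continuity of the maximised functions. For the third, let $p_n\to p$ and let $\sigma_n\to\sigma$ weakly, with $a_{p_n}\le\sigma_n\le b_{p_n}$. By (ii) and Fatou's lemma,
\[
\int_Ea_p\dd m_0\le\int_E\sigma\dd m_0\le\int_Eb_p\dd m_0
\]
for every Borel set $E$, so $a_p\le\sigma\le b_p$ a.e. Thus $\mathcal F$ is a map with closed graph and non-empty convex values on a compact convex subset of a locally convex space. By the Fan--Glicksberg theorem~\cite{Fan,Glicksberg}, it has a fixed point $p=(u,\lambda,\rho)$.

At this point, $\rho(y)$ is balanced for $h_p(y,\cdot)$ for a.e. $y$. This follows from (i) outside $Y_a$, and from the definition of $a_p$ on $Y_a$. If $r=\int\rho\dd m_0<1$, then $\lambda=\Lambda$ and $h_p<0$ everywhere, so $\rho=T$ and $r>1$. If $r>1$, then $\lambda=-\Lambda$ and $h_p>0$ everywhere, so $\rho=0$. Both cases are absurd, hence $\nu:=\rho=\nu_p$ is a probability density.
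\smallskip

\emph{Step 4: the transport plan.} The cost $c_p$ is only Borel in $y$, so we lift the transport problem to the compact space $\widehat Y:=Y\times\K$. The map $\iota(y):=(y,c_p(\cdot,y))$ is Borel from $Y$ to $\widehat Y$. Let $\widehat\nu$ be the image of $\nu$ by $\iota$. The cost $(x,(y,k))\mapsto k(x)$ is continuous on $X\times\widehat Y$. Kantorovich duality \cite[Theorem~5.10]{Villani} therefore provides $\widehat\gamma\in\Pi(\mu,\widehat\nu)$, $v\in\CC(X)$ and $w\in\CC(\widehat Y)$ such that
\[
v(x)=\min_{(y,k)\in\widehat Y}\{k(x)-w(y,k)\},\qquad
\int k(x)\dd\widehat\gamma=\int v\dd\mu+\int w\dd\widehat\nu.
\]
The first formula gives $|v(x)-v(x')|\le\omega(x,x')\le2B$. After adding opposite constants to $v$ and $w$, we may thus assume that $v\in\K$. The same formula gives $w\circ\iota\le v^{c_p}$.

Let $\gamma\in\Pi(\mu,\nu)$ be the projection of $\widehat\gamma$ on $X\times Y$. Since $k=c_p(\cdot,y)$ holds $\widehat\gamma$-a.e., and since $u$ maximises $D(p,\cdot)$,
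\[
\int c_p\dd\gamma\le D(p,v)\le D(p,u)=\int\big(u(x)+u^{c_p}(y)\big)\dd\gamma.
\]
As $c_p(x,y)\ge u(x)+u^{c_p}(y)$ everywhere, equality holds $\gamma$-a.e. Set $\varphi:=u+\lambda$ and $\psi(y):=h_p(y,\nu(y))$. By~\eqref{flat}, $\psi=u^{c_p}-\lambda$ a.e., and we have obtained
\begin{equation}\label{almost}
C(x,y,\nu(y),[\nu])\ge\varphi(x)+\psi(y),\quad\text{with equality $\gamma$-a.e.}
\end{equation}

\emph{Step 5: conclusion.} Since $\nu(y)$ is balanced, $\psi\ge0$ a.e. on $\{\nu<T\}$ and $\psi\le0$ a.e. on $\{\nu>0\}$. The set $\{\nu\le\bar t\}$ has positive measure, so it contains a point $z$ with $\psi(z)\ge0$. By (A2),
\[
\varphi(x)\le C(x,z,\nu(z),[\nu])<C(x,y,T,[\nu])\quad\text{for all }(x,y).
\]
Hence $h_p(y,T)>0$, so that $T$ is never balanced and $\nu<T$ a.e. It follows that $\psi\ge0$ $m_0$-a.e. and $\psi=0$ $\nu$-a.e. Now~\eqref{almost} gives~\eqref{equi}.

If all the functions $C(x,y,\cdot,[\nu])$ are strictly decreasing on an interval, then so is $h_p(y,\cdot)$, because the minimum over $X$ is attained. The last assertion thus follows from Proposition~\ref{select}(iii).
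\end{proof}

The last assertion means that the equilibrium avoids the densities at which a small influx would make an action more attractive to everybody. In the example~\eqref{nomin}, the uniform density is an equilibrium of this unstable kind, so the theorem produces a different one.

Note also that (A2) is used only in Step~5. Without it, \eqref{almost} describes an equilibrium under the capacity constraint $\nu\le T$, with a toll $\max(-\psi,0)$ charged only on saturated actions.

\subsection{Classes of examples}

\begin{prop}[Sufficient conditions for (A3)]\label{classes}
Assume {\rm(A1)}. Then {\rm(A3)} holds if, for each $(y,\nu)$, the functions $C_x:=C(x,y,\cdot,[\nu])$ on $[0,T]$ satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $C_x=H_x\circ f$, where $f$ does not depend on $x$ and each $H_x$ is strictly increasing;
\item[(b)] the $C_x$ are non-decreasing and all have the same plateaus;
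\item[(c)] $X$ is finite or countable and the $C_x$ all have the same plateaus.
\end{itemize}
In (b) and (c), the functions may have no plateau at all.
\end{prop}

\begin{proof}
Let $J$ be covered. In case (a), every point of $J$ minimises $f$ over $J$, so $f$ and all the $C_x$ are constant on $J$. In case (b), the right end of $J$ minimises some $C_x$ over $J$. Then $J$ is a plateau of this function, hence of all of them.

In case (c), let $E$ be the set of points of $J$ having no neighbourhood in $J$ on which all the $C_x$ are constant. We must show that $E$ is empty. This set is closed, and by continuity it has no isolated point. Suppose that $E\neq\emptyset$. By Baire's theorem, there are a type $x$ and an open interval $O$ meeting $E$ such that $C_x=\min_JC_x$ on $E\cap O$. Take $t_1<t_2<t_3$ in $E\cap O$. Since $C_x$ is continuous and constant on each component of $[t_1,t_3]\setminus E$, it is constant on $[t_1,t_3]$. This interval is then a plateau for all types, which contradicts $t_2\in E$.
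\end{proof}

Case (b) gives an equilibrium for every continuous, uniformly coercive cost which is strictly increasing in the density, however it depends on the type. Case (a) allows any dependence on the density in the model~\eqref{sep}:

\begin{coro}[Separable costs without monotonicity]\label{corsep}
Let $c\in\CC(X\times Y)$ and let $\I:\PP(Y)\to\CC(Y)$ be continuous. Let $f(y,t)$ be Borel in $y$, continuous in $t$ and bounded for bounded $t$, with $\inf_yf(y,t)\to+\infty$ as $t\to+\infty$. Then, for every $\mu\in\PP(X)$, the game with cost~\eqref{sep} has a Cournot-Nash equilibrium with bounded density.
\end{coro}

\begin{proof}
The terms $c$ and $\I$ are bounded, so (A1) and (A2) hold for large $T$. Proposition~\ref{classes}(a) gives (A3).
\end{proof}

This contains \cite[Theorem~6.2]{BC14}, where the continuity of $f(y,\cdot)$ is implicit in the use of the first variation.

\subsection{Generic costs}

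Let $\mathcal E$ be the Banach space of continuous functions on $X\times Y\times[0,T]\times\D_T$. The costs satisfying (A2) form an open subset $\mathcal O$ of $\mathcal E$.

\begin{coro}[Generic existence]\label{generic}
There is a dense $G_\delta$ subset of $\mathcal O$ whose elements admit a Cournot-Nash equilibrium for every $\mu\in\PP(X)$.
\end{coro}

\begin{proof}
For an interval $J\subset[0,T]$ with distinct rational ends, let $N_J$ be the set of $C\in\mathcal E$ for which $J$ is covered at some $(y,\nu)$. This set is closed. Indeed, let $C_n\to C$ with $J$ covered for $C_n$ at $(y_n,\nu_n)$, where we may assume that $(y_n,\nu_n)\to(y,\nu)$. If $t\in J$ is a minimiser for the type $x_n$, it is a minimiser of $C(x,y,\cdot,[\nu])$ for any cluster point $x$ of $(x_n)$.

The set $N_J$ also has empty interior. Given $C\in\mathcal E$ and $\eta>0$, linear interpolation in $t$ gives $C'\in\mathcal E$, uniformly Lipschitz in $t$, with $\|C-C'\|_\infty\le\eta$. For large $n$, there is a subinterval of $J$ on which $C'+\eta\sin(nt)$ is strictly increasing in $t$ for all $(x,y,\nu)$. The right end of this subinterval is never a minimiser, so this cost is not in $N_J$.

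Subintervals of a covered interval are covered. A cost outside $\bigcup_JN_J$ therefore has no covered interval and satisfies (A3). We conclude by Baire's theorem and Theorem~\ref{main}.
\end{proof}

\section{The monotone case: a necessary and sufficient condition}\label{monotone}

Since (A3) holds on a dense set of costs, one might hope to remove it by approximation. This is impossible, even for the model
\begin{equation}\label{typed}
C(x,y,t,[\nu])=c(x,y)+f(x,t)+\int_Y\phi(y,z)\dd\nu(z)
\end{equation}
with $f(x,\cdot)$ non-decreasing. As in the examples of Khan, Rath and Sun~\cite{KRS} on pure equilibria of large games, the obstruction is that the game forces infinitely fine oscillations. Here it is the density which oscillates, and mixed equilibria are ruled out as well.

\begin{thm}[Characterisation of existence: monotone congestion]\label{sharp}
Let $f\in\CC(X\times[0,+\infty))$ be such that each $f(x,\cdot)$ is non-decreasing and tends to $+\infty$. The following statements are equivalent:
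\begin{itemize}
\item[(1)] the functions $f(x,\cdot)$, $x\in X$, all have the same plateaus;
\item[(2)] the game~\eqref{typed} has a Cournot-Nash equilibrium for all $\mu$, $Y$, $m_0$ and all continuous $c$ and $\phi$;
\item[(3)] it has one whenever $\mu$ is carried by two points, $Y$ is a compact interval with the Lebesgue measure, $c=0$, and $\phi$ is symmetric and real-analytic.
\end{itemize}
\end{thm}

\begin{proof}
By monotonicity and compactness of $X$, $f(x,t)\to+\infty$ uniformly in $x$. Hence (1) implies (2), by Theorem~\ref{main} and Proposition~\ref{classes}(b). Clearly (2) implies (3). We now assume that (1) fails and contradict (3).
\smallskip

\emph{Construction of the game.} There are two types $x_1$, $x_2$ such that $f_2:=f(x_2,\cdot)$ has a plateau on which $f_1:=f(x_1,\cdot)$ is not constant. Subtracting a constant from $f$, we may assume that
\[
\{f_2=0\}=[a,b]\qquad\text{and}\qquad f_1(a)<f_1(b).
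\]
All but countably many values in $(f_1(a),f_1(b))$ are taken exactly once by $f_1$. Let $k\in(a,b)$ be the preimage of such a value. Choose $k_0\in(a,k)$, and choose $\bar t>k$ so close to $k$ that $2\bar t-k\le b$ and $f_1(\bar t)<f_1(b)$. Then
\[
\delta:=\min\{f_1(k)-f_1(k_0),\ f_1(b)-f_1(\bar t)\}>0.
\]
Let $L:=1/\bar t$ and $Y:=[0,L]$. The function
\[
\nu^*(y):=k+2(\bar t-k)\,y/L
\]
is a probability density with values in $[k,b]$. Since $1/b<L<1/k_0$, there are $\mu_1,\mu_2>0$ such that
\begin{equation}\label{masses}
\mu_1+\mu_2=1,\qquad\frac{\mu_1}{k_0}+\frac{\mu_2}{b}=L.
\end{equation}
We give the mass $\mu_i$ to the type $x_i$, and take $c=0$ and
\[
\phi(y,z):=\eps\big(e^{yz}-V(y)-V(z)\big),\qquad V(y):=\int_0^Le^{yz}\nu^*(z)\dd z,
\]
where $0<2\eps e^{L^2}<\delta$.

Suppose that this game has an equilibrium, with second marginal $\nu$. Write $\nu=\nu_1+\nu_2$, where $\nu_i$ is the density of the agents of type $x_i$ and has mass $\mu_i$. Up to an additive constant, the interaction term is
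\[
U(y):=\eps\int_0^Le^{yz}\big(\nu(z)-\nu^*(z)\big)\dd z.
\]
We have $|U|\le\eps e^{L^2}$ on $Y$, so $\max_YU-\min_YU<\delta$. By~\eqref{equi}, there are constants $\varphi_1$, $\varphi_2$ such that
\begin{equation}\label{two}
f_i(\nu)+U\ge\varphi_i\ \text{ a.e., with equality a.e. on }\{\nu_i>0\}.
\end{equation}
In particular $\nu$ is bounded, since $f_1$ and $f_2$ tend to $+\infty$.
\smallskip

\emph{The function $U$ is not constant.} If $\nu=\nu^*$, then $U=0$ and
\[
\varphi_1\le f_1(k)<f_1(\nu^*(y))\quad\text{for all }y>0.
\]
This forces $\nu_1=0$, which is absurd. So $\nu\ne\nu^*$ and, polynomials being dense in $\CC(Y)$,
\begin{equation}\label{positive}
\int_0^LU\,(\nu-\nu^*)\dd y=\eps\sum_{n\ge0}\frac1{n!}\Big(\int_0^Ly^n(\nu-\nu^*)\dd y\Big)^2>0.
\end{equation}
Since $\nu-\nu^*$ has zero mean, $U$ is not constant. Being entire, it has finite level sets in $Y$.
\smallskip

\emph{The density exceeds $k_0$ a.e.} Otherwise~\eqref{two} gives
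\[
\varphi_1\le f_1(k_0)+\max U<f_1(k)+\min U,
\]
so that $\nu<k\le\nu^*$ a.e. on $\{\nu_1>0\}$. Let $w:=f_2(\nu)+U-\varphi_2\ge0$. Almost everywhere on $\{w>0\}$ we have $\nu_2=0$, hence $\nu=\nu_1\le\nu^*$. Using $f_2(\nu^*)=0$, we obtain
\[
0\ge\int_0^Lw\,(\nu-\nu^*)\dd y
=\int_0^L\big(f_2(\nu)-f_2(\nu^*)\big)(\nu-\nu^*)\dd y+\int_0^LU\,(\nu-\nu^*)\dd y.
\]
The right-hand side is positive, by the monotonicity of $f_2$ and~\eqref{positive}. This is a contradiction.
\smallskip

\emph{The two types cannot fill $Y$.} Almost everywhere on $\{\nu_2>0\}$, we have $f_2(\nu)=\varphi_2-U\ne0$, that is $\nu\notin[a,b]$. Since $\nu>k_0>a$, it follows that $\nu>b$ there. The set $\{\nu\le\bar t\}$ has positive measure, so
\[
\varphi_1\le f_1(\bar t)+\max U<f_1(b)+\min U.
\]
Hence $\nu_1=0$ a.e. on $\{\nu>b\}$. At almost every point, therefore, either $\nu_2=\nu>b$ or $\nu_1=\nu>k_0$. Integrating, we find
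\[
L<\int_0^L\Big(\frac{\nu_1}{k_0}+\frac{\nu_2}{b}\Big)\dd y=\frac{\mu_1}{k_0}+\frac{\mu_2}{b},
\]
which contradicts~\eqref{masses}.
\end{proof}

For an explicit game without equilibrium, take $Y=[0,1]$ and
\[
f_1(t)=t,\quad f_2(t)=(t-2)_+,\quad(\mu_1,\mu_2)=\Big(\frac17,\frac67\Big),\quad\nu^*(y)=\frac12+y,\quad\eps=\frac1{25}.
\]
This corresponds to $k_0=\frac14$, $k=\frac12$ and $\bar t=1$. By Theorem~\ref{main}, an equilibrium exists as soon as $f_2(t)$ is replaced by $(t-2)_++\eta t$, however small $\eta>0$ is.

\end{document}
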